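\documentclass{amsart}
\usepackage{amssymb,hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title[Extremal rays from a single splitting]{Extremal rays of language model cones from a single splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probabilities with which a language model extends texts define a convex cone. Gaubert and Vlassopoulos showed that each text generates an extremal ray of this cone, and described the extremal rays of a rescaled cone as the characteristic functions of connected lower sets of texts. We prove both theorems in a few lines from the definition of an extremal ray. One explicit decomposition shows at once that a rescaled extremal vector has connected support and is constant on it. The proof uses no rank computation, no generating set and no induction, and the set of texts may be infinite. We also show that the rescaling, which was asserted for all language models, can fail to exist. For finite models it exists exactly when extremal rays and connected lower sets are in bijection, so our proof covers every case in which that description is true.
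\end{abstract}

\maketitle
\tableofcontents

\section{Overview}

A Large Language Model assigns a probability $\Pr(b|a)$ to the extension of a text $a$ to a longer text $b$. Building on \cite{BTV}, Gaubert and Vlassopoulos \cite{GV} read $d(a,b):=-\log\Pr(b|a)$ as a directed metric on a set of texts $\mL$, ordered by the subtext relation, and study the cone
\[
Q(\mL):=\{z\in[0,\infty)^{\mL}\mid z_a\geq \Pr(b|a)\,z_b\text{ for all }a,b\}.
\]
Suppose that $\Pr(b|a)=\pi_b/\pi_a$ for all $a\leq b$, where $\pi$ is a positive function, which we call a \emph{potential}. The rescaling $y_a:=\pi_az_a$ then turns $Q(\mL)$ into
\[
\widetilde Q(\mL):=\{y\in[0,\infty)^{\mL}\mid y_a\geq y_b\text{ whenever }a\leq b\}.
\]

The main theorem of \cite{GV}, as we understand the term here, is the description of the extremal rays. It has two parts.
\begin{enumerate}
\item[(A)] The texts embed isometrically in $Q(\mL)$ as generators of extremal rays \cite[Theorem 1]{GV}.
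\item[(B)] The extremal rays of $\widetilde Q(\mL)$ are exactly those generated by characteristic functions of connected lower sets \cite[Theorem 2]{GV}.
\end{enumerate}

In Section~\ref{sec-rays} we prove both parts, as Theorems~\ref{th-texts} and~\ref{th-main}. The idea is to describe a decomposition $y=u+v$ by the ratio $u/y$ on the support of $y$. A vector is extremal when all such ratios are constant. A ratio takes the same value at both ends of a saturated inequality, which gives (A) and one direction of (B). For the other direction we take a connected component $C$ of the support and use the single ratio
\begin{equation}\label{eq-idea}
\frac{u}{y}=\frac{\one_C}{1+y}.
\end{equation}
\textit{This ratio is constant only if $y$ is a multiple of $\one_C$.}

The proofs in \cite{GV} rest on the rank criterion for extremal rays of polyhedral cones. For (B), the rank of the saturated constraints is counted one level set at a time, in two cases. The cone $\widetilde Q(\mL)$ is a relative of Stanley's order polytope \cite{Stanley}, and (B) was in fact known earlier. Boussicault, F\'eray, Lascoux and Reiner \cite[Section 5]{BFLR}, and Bruns, Garc\'ia-S\'anchez and Moci \cite[Proposition 2 and Theorem 7]{BGM}, first decompose every vector into characteristic functions of connected sets, and then show that none of these generators is redundant. Joswig and Loho \cite[Proposition 17]{JL} derive a version without sign constraints from Stanley's description of faces. Formula \eqref{eq-idea} takes the place of the rank count, the generation theorem and the face lattice. Those arguments use the finiteness of $\mL$, and ours does not. It therefore applies to the whole free monoid of texts, which \cite{GV} suggests as a natural choice of $\mL$.

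The ingredients have classical ancestors. Extremal monotone functions on infinite ordered sets go back to Choquet \cite[Chapter VII]{Choquet}. Writing a function as a sum of two increasing functions of itself is an old device, usually in the form $y=\min(y,t)+\max(y-t,0)$, or $2y=y^2+(2y-y^2)$ when $0\leq y\leq1$. The variant \eqref{eq-idea} needs neither a threshold nor a bound, and it yields connectedness in the same step.

Section~\ref{sec-potential} is not needed for (A) or (B). It concerns the transfer of (B) from $\widetilde Q(\mL)$ to $Q(\mL)$. Propositions 2 and 6 of \cite{GV} assert that every language model has a potential. This is true for the prefix order and for models containing the empty text, but Example~\ref{ex-crown} shows that it is false in general, as is the bijection between extremal rays of $Q(\mL)$ and connected lower sets. Theorem~\ref{th-general} gives the corrected statement for all finite models.

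\section{From extension probabilities to the cone $Q(\mL)$}

We recall the setting of \cite{GV}. The set $\mL$ may be infinite unless we say otherwise. Operations on functions are pointwise, and $\one_C$ is the characteristic function of $C$.

\begin{definition}
A directed metric on $\mL$ is a map $d:\mL\times\mL\to(-\infty,\infty]$ such that the numbers $p_{ab}:=e^{-d(a,b)}$ satisfy
\begin{equation}\label{eq-metric}
p_{aa}=1,\qquad p_{ac}\geq p_{ab}\,p_{bc}.
\end{equation}
We write $a\leq b$ when $p_{ab}>0$. By \eqref{eq-metric} this is a preorder.
\end{definition}

\begin{definition}
A probabilistic language model is a set of texts with numbers $p_{ab}=\Pr(b|a)\in[0,1]$, positive exactly when $a$ is a subtext of $b$, such that
\begin{equation}\label{eq-mult}
p_{ac}=p_{ab}\,p_{bc}\quad\text{whenever }a\leq b\leq c.
\end{equation}
Here ``subtext'' means either prefix (the one sided order) or consecutive substring (the two sided order).
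\end{definition}

A language model satisfies \eqref{eq-metric}, because $0<p_{aa}=p_{aa}^2$, and $p_{ab}p_{bc}=0$ unless $a\leq b\leq c$. We work with an arbitrary directed metric from now on.

\begin{definition}
Let
\begin{equation}\label{eq-Q}
Q(\mL):=\{z\in[0,\infty)^{\mL}\mid z_a\geq p_{ab}\,z_b\text{ for all }a,b\}.
\end{equation}
A nonzero $z\in Q(\mL)$ is extremal, or generates an extremal ray, if $z=u+v$ with $u,v\in Q(\mL)$ implies that $u$ is a multiple of $z$.
\end{definition}

The logarithmic version of this cone is $P(\mL):=\{-\log z\mid 0\neq z\in Q(\mL)\}$, whose extremal rays are by definition the images of those of $Q(\mL)$. It carries the Funk metric
\[
D(x,x'):=\inf\{\lambda\in\R\mid x'\leq\lambda+x\},\qquad \inf\emptyset=\infty,
\]
which we transport to $Q(\mL)\setminus\{0\}$ by $-\log$.

A set $S\subseteq\mL$ is a \emph{lower set} if $a\leq b\in S$ implies $a\in S$. By \eqref{eq-Q}, the support $\Supp z:=\{a\mid z_a>0\}$ of any $z\in Q(\mL)$ is a lower set. The \emph{components} of $S$ are those of the graph on $S$ that joins comparable elements. We call $S$ \emph{connected} if it has exactly one component, so that connected sets are nonempty. In a finite poset this is the same as connectedness of the Hasse diagram of $S$.

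\begin{definition}
A potential on a lower set $S$ is a function $\pi:S\to(0,\infty)$ such that $p_{ab}=\pi_b/\pi_a$ for all $a\leq b$ in $S$.
\end{definition}

Let $\pi$ be a potential on $S$, and let $u\geq0$ vanish outside $S$. The inequality $u_a\geq p_{ab}u_b$ is trivial unless $a\leq b\in S$, in which case it reads $\pi_au_a\geq\pi_bu_b$. Hence
\begin{equation}\label{eq-rescale}
u\in Q(\mL)\iff \pi u\text{ is order reversing on }S.
\end{equation}

\section{From splittings to extremal rays}\label{sec-rays}

\begin{definition}
A splitting of $z\in Q(\mL)$ is a function $f:\Supp z\to[0,1]$ such that $fz$ and $(1-f)z$, extended by zero, both lie in $Q(\mL)$.
\end{definition}

Decompositions $z=u+v$ in $Q(\mL)$ correspond to splittings by $f=u/z$. \textit{Thus a nonzero $z$ is extremal if and only if all its splittings are constant.}

The following lemma is the familiar fact that an inequality saturated by a sum is saturated by each summand.

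\begin{lemma}\label{lem-sat}
If $f$ is a splitting of $z$ and $z_a=p_{ab}z_b>0$, then $f_a=f_b$.
\end{lemma}

\begin{proof}
Write the inequality in \eqref{eq-Q} for $fz$ and for $(1-f)z$, and divide by $z_a$. This gives $f_a\geq f_b$ and $1-f_a\geq1-f_b$.
\end{proof}

\subsection{Every text generates an extremal ray}

For $b\in\mL$ put $Y(b):=d(-,b)$ and $q^b:=e^{-Y(b)}$, so that $q^b_a=p_{ab}$. The support of $q^b$ is the principal lower set $\{a\mid a\leq b\}$.

\begin{theorem}\label{th-texts}
Each $q^b$ is an extremal vector of $Q(\mL)$, and $D(Y(a),Y(b))=d(a,b)$ for all $a,b\in\mL$.
\end{theorem}

\begin{proof}
We have $q^b\in Q(\mL)$ by \eqref{eq-metric}. Since $q^b_b=1$ and $q^b_a=p_{ab}q^b_b$ for all $a$, Lemma~\ref{lem-sat} shows that every splitting $f$ of $q^b$ is constantly equal to $f_b$.

The triangle inequality gives $Y(b)\leq d(a,b)+Y(a)$, and the coordinate $a$ shows that no smaller constant works.
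\end{proof}

The second paragraph is the usual proof of the metric Yoneda lemma \cite{Lawvere}.

\subsection{With a potential, extremal rays are connected lower sets}

\begin{theorem}\label{th-main}
Let $z\in Q(\mL)$ be nonzero and let $\pi$ be a potential on $S:=\Supp z$. Then $z$ is extremal if and only if $S$ is connected and $y:=\pi z$ is constant on $S$.
\end{theorem}

\begin{proof}
Suppose that $S$ is connected and $y$ is constant. Then $z_a=p_{ab}z_b$ for all $a\leq b$ in $S$, so every splitting is constant by Lemma~\ref{lem-sat}.

Conversely, suppose that $z$ is extremal. Let $C$ be a component of $S$ and put $f:=\one_C/(1+y)$. On $C$ we have
\[
fy=\frac{y}{1+y},\qquad (1-f)y=\frac{y^2}{1+y},
\]
and on the other components we have $fy=0$ and $(1-f)y=y$. All four expressions are nondecreasing functions of $y>0$, so $f$ is a splitting by \eqref{eq-rescale}. Hence $f$ is constant, which says that $C=S$ and that $y$ is constant.
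\end{proof}

We now read off (B), together with its versions for $Q(\mL)$.

\begin{corollary}\label{cor-bij}
If $\mL$ has a potential $\pi$, the extremal vectors of $Q(\mL)$ are exactly the positive multiples of the vectors $\one_C/\pi$, where $C$ is a connected lower set. This applies to
\begin{enumerate}
\item the cone $\widetilde Q(\mL)$ of any poset, with $\pi=1$;
\item any language model that contains the empty text;
\item any language model with the one sided order.
\end{enumerate}
\end{corollary}

\begin{proof}
These vectors lie in $Q(\mL)$ by \eqref{eq-rescale}, so the first assertion is Theorem~\ref{th-main}. For (1), take $p_{ab}=1$ if $a\leq b$ and $p_{ab}=0$ otherwise. For (2) and (3), let $m(a)$ be the shortest prefix of $a$ that belongs to $\mL$. If $a\leq b$ then $m(a)=m(b)$, so $\pi_a:=\Pr(a|m(a))$ is a potential by \eqref{eq-mult}.
\end{proof}

\begin{remark}
Replacing $d$ by its transpose reverses the order and inverts potentials. This gives the corresponding statements of \cite{GV} for the transposed cone $\widehat Q(\mL)$, the co-Yoneda vectors $d(b,-)$ and connected upper sets.
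\end{remark}

\section{Extremal rays in the absence of a potential}\label{sec-potential}

In \cite[Propositions 2 and 6]{GV} a potential is constructed by multiplying probabilities and their inverses along paths in the Hasse diagram. Equation \eqref{eq-mult} guarantees that two increasing paths with the same ends give the same product. It does not guarantee this for paths that go both up and down. This is the difference between a cocycle and a coboundary, well known from the automorphisms of incidence algebras; see for instance \cite{DK}.

\begin{example}\label{ex-crown}
We add one text to the corpus of \cite[Example 1]{GV}. Write $r$ for ``red'' and $c$ for ``colour'', and give $\mL:=\{r,c,rc,cr\}$ the two sided order. Put
\[
\Pr(rc|r)=\Pr(cr|c)=\tfrac23,\qquad \Pr(cr|r)=\Pr(rc|c)=\tfrac13 .
\]
There is no chain of three distinct texts, so \eqref{eq-mult} holds. There is no potential, since $\pi_{rc}/\pi_{cr}$ would equal $2$ when computed through $r$, and $1/2$ when computed through $c$.

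The cone $Q(\mL)$ is cut out of the nonnegative orthant by
\[
3z_r\geq2z_{rc},\qquad 3z_r\geq z_{cr},\qquad 3z_c\geq z_{rc},\qquad 3z_c\geq2z_{cr}.
\]
In the coordinates $(z_r,z_c,z_{rc},z_{cr})$, each of the vectors
\[
(2,4,3,6)\qquad\text{and}\qquad(4,2,6,3)
\]
satisfies these inequalities and saturates three of them. Any three link all four texts, so both vectors are extremal by Lemma~\ref{lem-sat}. With the four vectors $q^b$, this gives at least six extremal rays. However, the only connected lower sets are
\[
\{r\},\quad\{c\},\quad\{r,c,rc\},\quad\{r,c,cr\},\quad\mL .
\]
Thus $\widetilde Q(\mL)$ has five extremal rays, and no invertible linear map takes $Q(\mL)$ to $\widetilde Q(\mL)$.
\end{example}

In general every connected lower set still supports an extremal ray, and only uniqueness can fail.

\begin{theorem}\label{th-general}
Let $(\mL,d)$ be a finite directed metric space.
\begin{enumerate}
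\item The supports of the extremal vectors of $Q(\mL)$ are exactly the connected lower sets.
\item A connected lower set is the support of only one extremal ray if and only if it has a potential.
\end{enumerate}
Consequently, taking supports is a bijection from extremal rays to connected lower sets if and only if $\mL$ has a potential.
\end{theorem}

\begin{proof}
By \eqref{eq-Q}, the cone is closed under pointwise maximum and under multiplication by the characteristic function of a lower set. If $C$ is a component of $\Supp z$, then $C$ and $\Supp z\setminus C$ are lower sets, so $\one_C$ is a splitting of $z$. Hence extremal vectors have connected support.

Now let $C$ be a connected lower set and fix $b\in C$. We claim that some extremal $z$ with support $C$ satisfies
\begin{equation}\label{eq-at-b}
z_a=p_{ab}z_b\quad\text{for all }a\leq b.
\end{equation}
Consider the extremal vectors that satisfy \eqref{eq-at-b} and $b\in\Supp z\subseteq C$. The vector $q^b$ is one of them. Choose one, $z$, whose support $A$ is maximal, and suppose that $A\neq C$. Since $C$ is connected and $A$ is a lower set, some $c\in C\setminus A$ lies above an element of $A$. Put
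\[
t:=\min\{z_a/p_{ac}\mid a\in A,\ a\leq c\}>0,\qquad z':=\max(z,t\,q^c)\in Q(\mL),
\]
and let the minimum be attained at $a_*$. Then $z'=z$ on $A$, while $z'=t\,q^c$ at $a_*$ and outside $A$. In particular $z'_c=t$, the vector $z'$ satisfies \eqref{eq-at-b}, and $A\subsetneq\Supp z'\subseteq C$.

Let $f$ be a splitting of $z'$. Multiplying $fz'$ and $(1-f)z'$ by $\one_A$ shows that $f|_A$ is a splitting of $z$, so $f$ is constant on $A$. For $a=a_*$, and for every $a\in\Supp z'\setminus A$, we have $z'_a=p_{ac}z'_c>0$, so $f_a=f_c$ by Lemma~\ref{lem-sat}. Therefore $f$ is constant and $z'$ is extremal. This contradicts the maximality of $A$, and proves the claim and (1).

If $C$ has a potential, it supports only one extremal ray by Theorem~\ref{th-main}. Conversely, suppose that it supports only one, generated by $z$. By the claim, $z$ satisfies \eqref{eq-at-b} for every $b\in C$, so $1/z$ is a potential on $C$. This proves (2).

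Finally, a potential on $\mL$ restricts to every lower set, and potentials on the components of $\mL$ together form a potential on $\mL$.
\end{proof}

\begin{remark}
By Theorem~\ref{th-general}, a finite model without a potential has strictly more extremal rays than connected lower sets. The hypothesis of Corollary~\ref{cor-bij} therefore cannot be weakened for finite models.
\end{remark}

\end{document}
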